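\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Undecidability of local convergence for sequential quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential quadratic programming converges locally to a solution that has a unique multiplier and satisfies second-order sufficiency. We prove that without uniqueness of the multiplier, local convergence of the full-step method is undecidable. This holds with exact Hessians and for convex quadratically constrained problems in 21 variables that satisfy Slater's condition and the strong second-order sufficient condition at every multiplier. Near such a solution, the iteration can simulate any rational continuous piecewise affine map of a cube. In the class we study, every stable instance has a semialgebraic vector Lyapunov function, but no computable function bounds its size.
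\end{abstract}

\section{Introduction}
A Lyapunov function certifies that an optimization algorithm converges, and it is the usual starting point when the algorithm is placed in a feedback loop. Predictive controllers, for instance, run sequential quadratic programming (SQP) with full steps and rely on its local stability \cite{DBS,LNK}. Cunis and Kolmanovsky \cite{CK} recently built a vector Lyapunov function for this iteration from constraint violation and suboptimality. They treat equality constraints and assume metric regularity, strongly convex subproblems, and a gain condition on the Hessian error. For inequality constraints, metric regularity amounts to the Mangasarian--Fromovitz constraint qualification \cite{Rob76}, which admits many multipliers. The dual iterates can then jump, and even the exact Hessian need not satisfy a gain condition. One would still like a criterion that tells when the iteration is stable, and a class of Lyapunov functions in which to look for a certificate.

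If the multiplier is unique, second-order sufficiency implies local superlinear convergence \cite{Rob74,Bon94}. Otherwise, the fast rate can be lost \cite{Wri98}. Works \cite{Wri98,Hag99,Fis99,Wri03,FS10} recovered it by changing the subproblem or the multiplier update (see \cite{WWH} for the primal rate), and \cite{Ani00} obtained linear convergence by means of a line search. Slow convergence of the unmodified method is commonly attributed to critical multipliers \cite{IS14}. These do not exist if every multiplier satisfies the second-order sufficient condition. To our knowledge, it has not been settled whether the unmodified method must converge in that case.

We show that it need not, and that no algorithm can tell whether it does. Our problems are convex and satisfy Slater's condition as well as the strong second-order sufficient condition at every multiplier. All subproblems are feasible and have unique primal solutions. We first give an example in five variables where the error doubles in every step. We then prove that SQP can simulate arbitrary rational continuous piecewise affine dynamics on a cube, at any distance from the solution (Theorem~\ref{thm:universal} and Lemma~\ref{lem:lifting}). Our main result, Theorem~\ref{thm:undecidable}, states that no algorithm separates the problems on which SQP converges linearly from every starting point from those on which it diverges exponentially from points arbitrarily close to a primal-dual solution. Both theorems hold however the subproblem solver selects its multipliers. They also hold for the purely primal iteration with the identity in place of the Hessian. Hence, every decidable sufficient condition for stability misses some stable problems.

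The source of undecidability is Hooper's theorem on Turing machines \cite{Hoo66}. It was applied to piecewise affine and saturated systems in \cite{BBKPT,BBKT}, using an encoding that goes back to \cite{Moo90}, and we follow these works in the Appendix. Korda \cite{Kor26} recently proved that stability of polynomial vector fields is undecidable. For Newton's method, \cite{BSS} showed that the set of convergent starting points for a complex polynomial can be undecidable over the reals, which is a global phenomenon in a different model of computation. In our setting the algorithm is fixed, only the convex problem may be chosen, and {\em all} primal-dual sequences must be controlled. We achieve this by a dissipation inequality which forces every sequence either to decay or to carry out the simulation exactly.

\paragraph*{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and the Euclidean or operator norm, $\mathbf 1$ for a vector of ones, and $\oplus$ for the direct sum of matrices. Rows and columns of $4\times4$ matrices, as well as the unit vectors $e_j\in\mathbb R^4$, are indexed by $\mathbb Z_4=\{0,1,2,3\}$ with addition modulo four. The {\em shifts} $\mathsf Q_j$ of such a matrix $\mathsf Q$ have the entries $(\mathsf Q_j)_{b,l}=\mathsf Q_{b-j,\,l-j}$.

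\section{Problem Statement}
We study problems in the variable $x=(u,z)\in\mathbb R^n\times\mathbb R$ of the form
\begin{align}
\label{eq:problem}
\min_{u,z}\ z\quad\text{subject to}\quad \tfrac12\langle u,W_iu\rangle\le z\quad(i=1,\dots,m),\qquad Au\ge0,
\end{align}
where the linear constraints may be absent. We set $C=\{u\mid Au\ge0\}$.

\begin{assumption}[Standing assumptions]
\label{ass:standing}
The matrices $W_1,\dots,W_m$ and $A$ are rational, every $W_i$ is symmetric positive definite, and $A\hat u>0$ for some $\hat u\in\mathbb R^n$.
\end{assumption}

An {\em instance} is a problem \eqref{eq:problem} satisfying Assumption~\ref{ass:standing}. It is convex, satisfies Slater's condition, and has the unique solution $\bar x=0$. The multipliers of the linear constraints at $\bar x$ vanish, and those of the quadratic constraints form the unit simplex $Y\subset\mathbb R^m$. The Hessian of the Lagrange function is $W(y)\oplus0$, where $W(y)=\sum_iy_iW_i$. For every $y\in Y$ it is positive definite on $\{z=0\}$, the subspace orthogonal to the gradient at $\bar x$ of each quadratic constraint. Thus, the strong second-order sufficient condition holds at every multiplier.

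Given $u_k\in\mathbb R^n$ and $y_k\in Y$, the SQP subproblem is
\begin{align}
\label{eq:qp}
\min_{u\in C,\,z}\ z+\tfrac12\langle u-u_k,H_k(u-u_k)\rangle\quad\text{subject to}\quad\langle W_iu_k,u-\tfrac12u_k\rangle\le z\quad(i=1,\dots,m).
\end{align}
We treat two choices of the Hessian side by side:
\begin{align*}
\text{(E)}\quad H_k=W(y_k),\qquad\qquad\text{(I)}\quad H_k=I.
\end{align*}
Choice (E) is the classical method with exact Hessians. Choice (I) is the linearization method \cite{Psh94} with unit steps, whose primal iterates do not depend on the multipliers.

Eliminating $z$ from \eqref{eq:qp} leaves a strongly convex problem, so there is a unique solution $x_{k+1}=(u_{k+1},z_{k+1})$. As $y_{k+1}$ we admit {\em any} multiplier of the $m$ linearized constraints; it necessarily lies in $Y$.\footnote{For this reason, an initial multiplier $y_0\ge0$, $y_0\ne0$, outside $Y$ affects the first step only.} Since $z_k$ does not enter \eqref{eq:qp}, we obtain an iteration
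\begin{align}
\label{eq:iteration}
(u_{k+1},y_{k+1})\in\Phi(u_k,y_k),\quad k\in\mathbb N,
\end{align}
on $\mathbb R^n\times Y$. For a single step from $(u,y)$ to $(u_+,y_+)$ with Hessian $H$, define
\begin{align*}
\ell(Q)=\langle Qu,u_+-\tfrac12u\rangle,\qquad G=W(y_+)u+H(u_+-u).
\end{align*}
By the optimality conditions of \eqref{eq:qp}, a pair $(u_+,y_+)\in C\times Y$ belongs to $\Phi(u,y)$ if and only if
\begin{subequations}
\label{eq:kkt}
\begin{gather}
\label{eq:active}
y_+\text{ is supported on the indices $i$ that maximize }\ell(W_i),\\
\label{eq:normal}
\langle G,h\rangle\ge0\ \text{ for all }h\in C,\qquad\langle G,u_+\rangle=0;
\end{gather}
\end{subequations}
and then $z_+=\max_i\ell(W_i)$. The graph of $\Phi$ is therefore semialgebraic and invariant under multiplication of $(u,u_+)$ by a positive number. Moreover, $\langle G,u_+\rangle=0$ yields a constant $\beta>0$, depending on the instance, such that
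\begin{align}
\label{eq:onestep}
\|u_+\|\le\beta\|u\|,\qquad|z_+|\le\beta\|u\|^2.
\end{align}

\begin{definition}[Stable and divergent instances]
An instance is {\em stable} if there exist $\Gamma>0$ and $p\in(0,1)$ such that every sequence generated by \eqref{eq:iteration} satisfies $\|u_k\|\le\Gamma p^k\|u_0\|$ for all $k$. It is {\em divergent} if there exist $(u,y)\in C\times Y$ and $p>1$ such that, for every $t>0$, every sequence starting from $(tu,y)$ satisfies $\|u_k\|\ge tp^k$ for all $k$.
\end{definition}

On a stable instance, $x_k$ converges to $\bar x$ R-linearly from every starting point. On a divergent instance, the method fails even though it starts from an exact multiplier and arbitrarily close to $\bar x$.

\begin{proposition}[Divergence]
\label{prop:example}
Under {\rm(E)}, the instance with $n=4$, no linear constraints, and the four shifts $\mathsf W_0,\dots,\mathsf W_3$ of
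\begin{align*}
\mathsf W=\begin{pmatrix}20&3&0&3\\3&30&5&-4\\0&5&1&-2\\3&-4&-2&22\end{pmatrix}
\end{align*}
is divergent. The only sequence starting from $(te_0,e_3)$, $t>0$, is $(u_k,y_k)=(2^kte_k,e_{k-1})$.
\end{proposition}
\begin{proof}
The leading principal minors of $\mathsf W$ are $20$, $591$, $91$, and $981$, so Assumption~\ref{ass:standing} holds. By symmetry and scaling, it suffices to check one step from $(u,y)=(e_0,e_3)$. For $u_+=2e_1$, the values $\ell(\mathsf W_0),\dots,\ell(\mathsf W_3)$ are $-4,-5,-\frac92,-5$. Thus \eqref{eq:active} holds exactly for $y_+=e_0$. With this multiplier,
\begin{align*}
G=\mathsf W_0e_0+2\mathsf W_3e_1-\mathsf W_3e_0=(20,3,0,3)+2(5,1,-2,0)-(30,5,-4,3)=0,
\end{align*}
which gives \eqref{eq:normal}.
\end{proof}

\begin{remark}
A gain condition rules this behaviour out. Suppose that $I\preceq W_i\preceq\varkappa I$ for all $i$, and take a step of (E) from $u\in C$. By \eqref{eq:kkt},
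\begin{align*}
0\ge\langle G,u_+-\tfrac12u\rangle=\ell(W(y_+))-\ell(W(y))+\langle Hu_+,u_+-\tfrac12u\rangle\ge\langle Hu_+,u_+\rangle-\tfrac12\|Hu_+\|\|u\|.
\end{align*}
Kantorovich's inequality, $2\sqrt\varkappa\,\|Hu_+\|\|u_+\|\le(\varkappa+1)\langle Hu_+,u_+\rangle$, gives $\|u_+\|\le\frac{\varkappa+1}{4\sqrt\varkappa}\|u\|$. The instance is hence stable if $\varkappa<7+4\sqrt3$.
\end{remark}

\section{Clock and Register}
\label{sec:construction}
We now turn the cyclic motion of Proposition~\ref{prop:example} into a clock that drives a prescribed dynamical system. A {\em target system} $(K,\Theta,\gamma)$ consists of a rational polytope $K\subset[0,1]^d$, $d\ge1$, with nonempty interior, a rational affine function $\gamma:\mathbb R^d\to\mathbb R$, and a map $\Theta:K\to K$ of the form
\begin{align*}
\Theta_i(w)=\max_{s\in S_i}\theta_s(w),\quad i=1,\dots,d.
\end{align*}
Here, $S_1,\dots,S_d$ are disjoint, nonempty, finite sets of positive integers, and the functions $\theta_s$ are rational and affine.

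The variable $u=(c,a)\in\mathbb R^4\times\mathbb R^{4d}$ of our instance comprises a {\em clock} $c$ and a {\em register} $a$. We also group it into four blocks $u^j=(c^j,a^j)\in\mathbb R\times\mathbb R^d$, $j\in\mathbb Z_4$, and identify $e_j$ with $(e_j,0)$.

\subsection{Matrices for the clock}
Let $M=10^7$ and
\begin{align*}
\mathsf B=\begin{pmatrix}8&4&5&5\\4&15&7&4\\5&7&9&4\\5&4&4&11\end{pmatrix}.
\end{align*}
For (E) and (I), respectively, let
\begin{align*}
\mathsf P=\begin{pmatrix}1000&50&0&60\\50&1036&66&-460\\0&66&10&-450\\60&-460&-450&40000\end{pmatrix},\qquad
\mathsf P=\begin{pmatrix}8&-5&1&1\\-5&22&0&0\\1&0&22&0\\1&0&0&22\end{pmatrix}.
\end{align*}
All three matrices are positive definite.\footnote{The matrix $\mathsf B-4\mathbf 1\mathbf 1^\top$ and the second $\mathsf P$ are strictly diagonally dominant. The leading principal minors of the first $\mathsf P$ are $1000$, $1\,033\,500$, $5\,979\,000$, and $55\,213\,235\,600$.} We extend their shifts to the variable $u=(c,a)$ by
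\begin{align*}
B_j=\mathsf B_j\oplus0,\qquad P_j=\mathsf P_j\oplus I.
\end{align*}

The construction involves a small rational number $\eta\in(0,\frac1{100}]$. The symbol $O(\eta)$ stands for a quantity whose norm is at most $\eta$ times a constant determined by $M$, $\mathsf B$, and $\mathsf P$. The proofs below impose finitely many upper bounds on $\eta$, none of which depends on the target system. We fix one $\eta$ that meets them all.

\subsection{Matrices for the register}
Given a rational $\sigma\in(0,1)$, we confine each block to the cone over a small copy of $K$:
\begin{align*}
\hat K=\{t(1,\sigma^2w)\mid t\ge0,\ w\in K\},\qquad C=\{u\mid u^j\in\hat K\text{ for all }j\in\mathbb Z_4\}.
\end{align*}
For an affine function $\theta$ on $\mathbb R^d$, define the linear form $\hat\theta(c^j,a^j)=\sigma^3\theta(0)c^j+\sigma\langle\nabla\theta,a^j\rangle$. It satisfies
\begin{align*}
\hat\theta\big(t(1,\sigma^2w)\big)=\sigma^3t\,\theta(w).
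\end{align*}
Let the symmetric matrices $E_{j,s}$ be given by
\begin{align*}
\langle u,E_{j,0}u\rangle&=8c^j\hat\gamma(u^j),\\
\langle u,E_{j,s}u\rangle&=8c^j\hat\gamma(u^j)+2c^{j+1}\hat\theta_s(u^j)-2\sigma c^ja_i^{j+1},\qquad s\in S_i,
\end{align*}
and put $R_{j,s}=B_j+E_{j,s}$. The entries of $E_{j,s}$ tend to zero with $\sigma$. We can therefore compute $\sigma$ such that
\begin{align}
\label{eq:sigma}
\|E_{j,s}\|\le\eta\ \text{ for all }j,s,\qquad\sigma d\le\eta,\qquad\sigma^3|\gamma|\le\eta\ \text{ on }K.
\end{align}
The {\em instance of the target system} is \eqref{eq:problem} with the cone $C$ and with $W_1,\dots,W_m$ ranging over
\begin{align}
\label{eq:family}
P_j\quad\text{and}\quad P_j+MR_{l,s},\qquad j,l\in\mathbb Z_4,\quad s\in\{0\}\cup S_1\cup\dots\cup S_d.
\end{align}
These matrices are positive definite once $M\eta$ is less than the smallest eigenvalue of $P_j$, which does not depend on $d$. Since $C$ is a rational polyhedral cone with nonempty interior, Assumption~\ref{ass:standing} holds.

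\section{Dissipation Inequalities}
Throughout this section we consider the instance of a target system, under either (E) or (I). Our Lyapunov-like functions are the {\em amplitude} and its part outside the $j$th block,
\begin{align*}
\tau(u)=c^0+c^1+c^2+c^3,\qquad\delta_j(u)=\tau(u)-c^j.
\end{align*}
Both are nonnegative on $C$. By \eqref{eq:sigma}, every $u\in C$ satisfies $\|a^j\|\le\eta c^j$ and hence $\frac12\tau(u)\le\|u\|\le\sqrt2\,\tau(u)$. For $h,h'\in C$, it follows that
\begin{align}
\label{eq:bounds}
|\langle h,E_{j,s}h'\rangle|\le2\eta\,\tau(h)\tau(h'),\qquad
\langle h,B_jh'\rangle\ge4\tau(h)\tau(h'),\qquad
|\langle h,P_jh'\rangle|\le10^5\tau(h)\tau(h').
\end{align}

The weight $M$ acts as an exact penalty parameter for the linearized inequalities $\ell(R_{j,s})\le0$. This remains true although the Hessian $W(y)$ may itself be of order $M$.

\begin{lemma}[Exactness]
\label{lem:exact}
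Let $(u,y)\in C\times Y$ and $(u_+,y_+)\in\Phi(u,y)$. Then $\ell(R_{j,s})\le0$ for all $j$ and $s$.
\end{lemma}
\begin{proof}
The case $u=0$ is trivial, so we scale to $\tau(u)=1$. Let $r$ be the smallest of the numbers $\langle u,R_{j,s}u\rangle$. Since $\mathsf B_j\le\frac{15}8\mathsf B_l$ entrywise for all $j$ and $l$, the bounds \eqref{eq:bounds} give $r\ge3$ and
\begin{align*}
\langle u,R_{j,s}u\rangle\le\frac{15}8\cdot\frac{1+\eta/2}{1-\eta/2}\,r\le1.9\,r.
\end{align*}
Thus $\langle u,Hu\rangle\le(10^5+1.9M)r$ for both choices of $H$.

Suppose that some $\ell(R_{j,s})$ is positive. Every maximizer of $\ell$ in \eqref{eq:family} is then of the form $P_j+MR_{l,s}$ with $\ell(R_{l,s})>0$. By \eqref{eq:active}, we have $W(y_+)=P+MR$, where $P$ and $R$ are convex combinations of the matrices $P_j$ and $R_{l,s}$, respectively, and $\ell(R)>0$. The last inequality implies $\langle u,Ru_+\rangle>r/2$, and \eqref{eq:bounds} implies $\langle u,Ru_+\rangle\ge\tau(u_+)$. Therefore,
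\begin{align*}
\langle u,W(y_+)u_+\rangle\ge(M-10^5)\langle u,Ru_+\rangle\ge\tfrac12(M-10^5)r.
\end{align*}
On the other hand, $\langle G,u_+\rangle=0$ and $H\succ0$ yield
\begin{align*}
\langle u,W(y_+)u_+\rangle=\langle u,Hu_+\rangle-\langle u_+,Hu_+\rangle\le\tfrac14\langle u,Hu\rangle\le\tfrac14(10^5+1.9M)r.
\end{align*}
Together these give $M\le3\cdot10^6$, a contradiction.
\end{proof}

\begin{proposition}[Dissipation inequality]
\label{prop:dissipation}
Let $(u,y)\in C\times Y$, let $(u_+,y_+)\in\Phi(u,y)$, and let $c^j$ be a largest clock coordinate of $u$. Then
\begin{align}
\label{eq:dissipation}
\tau(u_+)-\tau(u)\le-\tfrac1{32}\delta_j(u)-\tfrac1{16}\delta_{j+1}(u_+)+\eta\,\tau(u).
\end{align}
\end{proposition}
\begin{proof}
If $u=0$, then $u_+=0$ by \eqref{eq:onestep}. Otherwise, scaling and cyclic symmetry allow us to assume $\tau(u)=1$ and $j=0$, so that $c^0\ge\frac14$. From the entries of $\mathsf B$ and the maximality of $c^0$, we obtain
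\begin{align*}
8-\langle c,\mathsf Bc\rangle&\ge c^0(8c^1+6c^2+6c^3)-7(c^1)^2-(c^2)^2-3(c^3)^2\ge c^0\delta_0(u)\ge\tfrac14\delta_0(u),\\
\langle c,\mathsf Bc_+\rangle&\ge4\tau(u_+)+c^0\delta_1(u_+)\ge4\tau(u_+)+\tfrac14\delta_1(u_+).
\end{align*}
Lemma~\ref{lem:exact} gives $\ell(R_{0,0})\le0$. With \eqref{eq:bounds}, this yields
\begin{align*}
4\tau(u_+)+\tfrac14\delta_1(u_+)+\tfrac18\delta_0(u)\le4+\eta\big(1+2\tau(u_+)\big).
\end{align*}
In particular, $\tau(u_+)\le\frac32$, so the right-hand side is at most $4+4\eta$. Division by four gives \eqref{eq:dissipation}.
\end{proof}

The amplitude can thus be maintained only by moving almost all of it from one block to the next. We call a step from $u\in C$ {\em slow} if $\tau(u_+)\ge(1-8\eta)\tau(u)>0$. We call any pair $(u,u_+)\in C\times C$ with $u\ne0$ a {\em $j$-tick} if
\begin{align*}
\|u-\tau(u)e_j\|\le600\eta\,\tau(u),\qquad\|u_+-\tau(u)e_{j+1}\|\le600\eta\,\tau(u).
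\end{align*}
By Proposition~\ref{prop:dissipation}, every slow step is a $j$-tick, where $c^j$ is the largest clock coordinate of $u$.\footnote{For $\tau(u)=1$, inequality \eqref{eq:dissipation} gives $\delta_j(u)\le288\eta$, $\delta_{j+1}(u_+)\le144\eta$, and $|\tau(u_+)-1|\le8\eta$. The two distances are hence at most $577\eta$ and $298\eta$.}

Let $Y_j$ be the face of $Y$ belonging to the matrices $P_j$ and $P_j+MR_{j,s}$, with $s$ arbitrary. A multiplier $y\in Y_j$ is described by the weights $\lambda_s\ge0$ in
\begin{align*}
W(y)=P_j+\sum_s\lambda_sR_{j,s},\qquad\Lambda(y):=\sum_s\lambda_s\le M.
\end{align*}

\begin{lemma}[Ticks]
\label{lem:tick}
Let $(u,u_+)$ be a $j$-tick.
\begin{enumerate}
\item[(a)] Among the matrices \eqref{eq:family}, only $P_j$ and those of the form $P_j+MR_{j,s}$ can maximize $\ell$.
\item[(b)] If $y\in Y_{j-1}$ and $y_+\in Y_j$, then $G/\tau(u)=\sum_{b\in\mathbb Z_4}\mathsf g_be_{j+b}+O(\eta)$, where
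\begin{align}
\label{eq:residual}
\mathsf g=\Lambda(y_+)(8,4,5,5)+\begin{cases}(30,-6,10,10)+\Lambda(y)(-8,2,0,1)&\text{for {\rm(E)},}\\(7,-4,1,1)&\text{for {\rm(I)}.}\end{cases}
\end{align}
\item[(c)] If, in addition, $\langle G^{j+1},u_+^{j+1}\rangle=0$, then $\Lambda(y_+)\le2$, and $\langle G^b,h\rangle>0$ for all $b\ne j+1$ and $h\in\hat K\setminus\{0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume again that $\tau(u)=1$ and $j=0$. Up to $O(\eta)$, the values of $\ell$ are those obtained for $u=e_0$, $u_+=e_1$, and $E_{l,s}=0$:
\begin{align*}
\begin{array}{l|cccc}
&l=0&l=1&l=2&l=3\\\hline
\ell(P_l)\text{ for (E)}&-450&-19940&-455&-452\\
\ell(P_l)\text{ for (I)}&-9&-10&-11&-11\\
\ell(R_{l,s})&0&-1/2&-1/2&-1/2
\end{array}
\end{align*}
For small $\eta$ and $l\ne0$, we thus have $\ell(P_l)<\ell(P_0)$ and $\ell(R_{l,s})<0$. This proves (a).

For (b), note that $W(y_+)=P_0+\Lambda(y_+)B_0+O(\eta)$ and $W(y)=P_3+\Lambda(y)B_3+O(\eta)$. We have $\mathsf B_0e_0=(8,4,5,5)$ and, in case (E),
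\begin{align*}
\mathsf P_0e_0+\mathsf P_3(e_1-e_0)&=(1000,50,0,60)+(66,10,-450,0)-(1036,66,-460,50),\\
\mathsf B_3(e_1-e_0)&=(7,9,4,5)-(15,7,4,4).
\end{align*}
In case (I), $\mathsf P_0e_0+e_1-e_0=(7,-4,1,1)$. These identities give \eqref{eq:residual}.

Under the hypothesis of (c), we have $\mathsf g_1=O(\eta)$. For (E), this reads $4\Lambda(y_+)+2\Lambda(y)=6+O(\eta)$, so that $\Lambda(y_+)\le2$ and $\Lambda(y)\le\frac72$. For (I), it reads $\Lambda(y_+)=1+O(\eta)$. In both cases, $\mathsf g_0,\mathsf g_2,\mathsf g_3\ge1$. Finally, $\langle G^b,(1,\sigma^2w)\rangle=\mathsf g_b+O(\eta)$ for all $w\in K$, which proves (c).
\end{proof}

\begin{definition}[Locked states]
A state $(u,y)$ is {\em locked} with phase $j$ and content $w\in K$ if $u^j=t(1,\sigma^2w)$ for some $t>0$, the other three blocks of $u$ vanish, $y\in Y_{j-1}$, and $\Lambda(y)\le2$.
\end{definition}

\begin{corollary}[Locking]
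\label{cor:locking}
Let $(u_+,y_+)\in\Phi(u,y)$, where $(u,u_+)$ is a $j$-tick and $y\in Y_{j-1}$. Then $(u_+,y_+)$ is locked with phase $j+1$. In particular, two consecutive slow steps end in a locked state.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:tick}(a) and \eqref{eq:active} give $y_+\in Y_j$. As $C$ is a product of cones, \eqref{eq:normal} implies $\langle G^b,u_+^b\rangle=0$ for every block $b$. By Lemma~\ref{lem:tick}(c), we have $\Lambda(y_+)\le2$ and $u_+^b=0$ for $b\ne j+1$. The remaining block is nonzero because $(u,u_+)$ is a $j$-tick.

If the first of two consecutive slow steps is a $(j-1)$-tick, it produces a multiplier in $Y_{j-1}$ and a point whose largest clock coordinate is $c^j$. The second step is then a $j$-tick, and the first claim applies.
\end{proof}

\section{Stability \& Convergence Analysis}
The estimates so far hold up to errors of order $\eta$. Once a state is locked, however, the iteration follows the target system without any error.

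\begin{proposition}[Locked dynamics]
\label{prop:locked}
Let $(u,y)$ be locked with phase $j$ and content $w$. Then every $(u_+,y_+)\in\Phi(u,y)$ is locked with phase $j+1$ and content $\Theta(w)$, and
\begin{align*}
\tau(u_+)=\big(1+\sigma^3\gamma(w)\big)\tau(u).
\end{align*}
\end{proposition}
\begin{proof}
Assume $\tau(u)=1$ and $j=0$. Put $t_+=1+\sigma^3\gamma(w)$, and define $u_+\in C$ by $u_+^1=t_+(1,\sigma^2\Theta(w))$, all other blocks being zero. By \eqref{eq:sigma}, the pair $(u,u_+)$ is a $0$-tick. We construct a multiplier for which \eqref{eq:kkt} holds.

The definition of $R_{0,s}$ gives
\begin{align*}
\ell(R_{0,0})&=4t_+-4-4\sigma^3\gamma(w)=0,\\
\ell(R_{0,s})&=\sigma^3t_+\big(\theta_s(w)-\Theta_i(w)\big)\le0,\qquad s\in S_i.
\end{align*}
For each $i$, choose $s_i\in S_i$ for which equality holds. By Lemma~\ref{lem:tick}(a), the matrices $P_0$, $P_0+MR_{0,0}$, and $P_0+MR_{0,s_i}$ all maximize $\ell$. Hence \eqref{eq:active} holds for the multiplier $y_+\in Y_0$ with the weights
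\begin{align*}
\lambda_{s_i}=\sigma t_+\Theta_i(w)\quad(i=1,\dots,d),\qquad\lambda_0\in[0,2],
\end{align*}
and no others. By \eqref{eq:sigma} and $K\subset[0,1]^d$, the weights $\lambda_{s_i}$ are nonnegative and their sum is at most $2\eta$.

We choose $\lambda_0$ such that the block $G^1$ vanishes. The quadratic forms of the matrices $R_{3,s}$ do not involve $a^1$. For both (E) and (I), the component of $G$ along $a_i^1$ is therefore
\begin{align*}
-\sigma\lambda_{s_i}+\sigma^2t_+\Theta_i(w)=0.
\end{align*}
The component along $c^1$ depends continuously on $\lambda_0$ and equals $\mathsf g_1+O(\eta)$. Since $0\le\Lambda(y)\le2$, formula \eqref{eq:residual} shows that it is at most $-2+O(\eta)$ for $\lambda_0=0$ and at least $2+O(\eta)$ for $\lambda_0=2$. It thus vanishes for some $\lambda_0\in[0,2]$. With $G^1=0$, Lemma~\ref{lem:tick}(c) yields \eqref{eq:normal}.

Consequently, $u_+$ is the unique primal solution of the subproblem. By Corollary~\ref{cor:locking}, it forms a locked state with every one of its multipliers.
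\end{proof}

\begin{theorem}[Universality]
\label{thm:universal}
For each of {\rm(E)} and {\rm(I)}, the instance of a target system $(K,\Theta,\gamma)$ has $n=4(d+1)$, can be computed from the target system, and has the following properties. Let $(u_k,y_k)_{k\in\mathbb N}$ be any sequence generated by \eqref{eq:iteration}, and let $k^*\le\infty$ be the first index $k\ge1$ at which it is locked.
\begin{enumerate}
\item[(a)] For $1\le k\le k^*$, we have $\tau(u_k)\le2(1-\eta)^{k-1}\tau(u_1)$.
\item[(b)] For $k\ge k^*$, the states are locked, and their contents $w_k$ satisfy
\begin{align*}
w_{k+1}=\Theta(w_k),\qquad\tau(u_{k+1})=\big(1+\sigma^3\gamma(w_k)\big)\tau(u_k).
\end{align*}
\end{enumerate}
For every $w_0\in K$ and $t>0$, there is a locked initial state with content $w_0$ and amplitude $t$, from which {\rm(b)} holds for all $k\ge0$. Its multiplier can be chosen independently of $w_0$ and $t$.
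\end{theorem}
\begin{proof}
The construction of Section~\ref{sec:construction} is effective because $\eta$ is a fixed rational number. Part (b) is Proposition~\ref{prop:locked}. The last claim follows by taking $u_0^0=t(1,\sigma^2w_0)$, the other blocks zero, and $W(y_0)=P_3$.

For (a), recall that $u_k\in C$ for $k\ge1$. By \eqref{eq:dissipation}, each of the $k-1$ steps from $u_1$ to $u_k$ multiplies the amplitude by at most $1+\eta$. By Corollary~\ref{cor:locking}, no two consecutive steps among the first $k-2$ are both slow. At least $(k-3)/2$ steps therefore multiply the amplitude by at most $1-8\eta$, and
\begin{align*}
\tau(u_k)\le(1+\eta)^{k-1}(1-8\eta)^{(k-3)/2}\tau(u_1).
\end{align*}
The claim follows from $(1+\eta)\sqrt{1-8\eta}\le1-\eta$ and $(1-8\eta)^{-1}\le2$.
\end{proof}

The components of $\Theta$ are convex, but one additional coordinate removes this restriction. We call a map {\em piecewise affine} if its components are given by finite expressions in rational affine functions, sums, differences, maxima, and minima. The following use of differences of convex functions is known from inverse parametric programming \cite{HGL}.

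\begin{lemma}[Lifting]
\label{lem:lifting}
From a piecewise affine map $T:[0,1]^r\to[0,1]^r$, one can compute $K$ and $\Theta$ as in Section~\ref{sec:construction}, with $d=r+1$, and a rational linear map $\pi$ such that $\pi(K)=[0,1]^r$ and $\pi\circ\Theta=T\circ\pi$ on $K$.
\end{lemma}
\begin{proof}
Call a maximum of finitely many rational affine functions {\em max-affine}. Such functions are closed under sums and maxima. Their differences are closed under all four operations, since
\begin{align*}
\max\{f-f',g-g'\}=\max\{f+g',g+f'\}-(f'+g').
\end{align*}
We can thus write $T_i=f_i-f_i'$ with max-affine $f_i,f_i'$. Add a rational constant to $\sum_if_i'$ to obtain a function $\psi$ with $0\le\psi\le N-1$ on $[0,1]^r$, for some integer $N\ge2$. Then $\psi$ and all $T_i+\psi$ are max-affine. Let $K$ be the set of points
\begin{align*}
w=N^{-1}(\xi+\rho\mathbf 1,\ \rho),\qquad\xi\in[0,1]^r,\quad\rho\in[0,N-1].
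\end{align*}
The maps $\pi(w)=\xi$ and $\Theta(w)=N^{-1}\big(T(\xi)+\psi(\xi)\mathbf 1,\ \psi(\xi)\big)$ have the required properties.
\end{proof}

For example, take the tent map for $T$ and $\gamma=0$. Then SQP reproduces every orbit of a chaotic map at a constant, arbitrarily small amplitude.

A {\em configuration} of a deterministic one-tape Turing machine consists of a state and an arbitrary bi-infinite tape with a marked head position. The machine is {\em mortal} if it halts from every configuration. Hooper's theorem \cite{Hoo66} states that no algorithm decides whether a given machine is mortal.

\begin{theorem}[Undecidability]
\label{thm:undecidable}
For each of {\rm(E)} and {\rm(I)}, one can compute from a Turing machine an instance in $21$ variables that is stable if the machine is mortal and divergent otherwise. Hence, every property that holds on all stable instances and fails on all divergent ones is undecidable. This includes local convergence, global convergence, boundedness of the iterates, and Lyapunov stability of the solution set $\{\bar x\}\times Y$.
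\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lifting} to the map $T:[0,1]^3\to[0,1]^3$ of Lemma~\ref{lem:machine} (see Appendix), and set $\gamma(w)=1-2\pi(w)_3\in[-1,1]$. The resulting target system has $d=4$, so its instance has $n+1=21$ variables. Write $\varepsilon=\sigma^3\le\eta$.

Suppose that the machine is not mortal. By Lemma~\ref{lem:machine}(a), there is an orbit of $\Theta$ along which $\gamma=1$. For every $t>0$, Theorem~\ref{thm:universal} provides a locked initial state of amplitude $t$ from which all sequences follow this orbit. They satisfy $\|u_k\|\ge\tau(u_k)=t(1+\varepsilon)^k$, and the instance is divergent.

Suppose that the machine is mortal. By Lemma~\ref{lem:machine}(b), there exists $k_0$ such that $\gamma=-1$ along every orbit of $\Theta$ from index $k_0$ on. For any sequence generated by \eqref{eq:iteration} and any $k\ge k^*$, Theorem~\ref{thm:universal}(b) gives
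\begin{align*}
\tau(u_k)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{k_0}(1-\varepsilon)^{k-k^*}\tau(u_{k^*}).
\end{align*}
Together with Theorem~\ref{thm:universal}(a), and whether or not $k^*$ is finite, we obtain
\begin{align*}
\tau(u_k)\le2\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{k_0}(1-\varepsilon)^{k-1}\tau(u_1)
\end{align*}
for all $k\ge1$. Since $\|u_k\|\le\sqrt2\,\tau(u_k)$ and $\tau(u_1)\le2\beta\|u_0\|$, the instance is stable.
\end{proof}

We close with the consequences for Lyapunov analysis. A {\em vector Lyapunov function} for an instance is a map $v:\mathbb R^{n+1}\times Y\to[0,\infty)^r$ for which there exist $\rho,\zeta_1,\zeta_2>0$ and a nonnegative matrix $\Psi$ of spectral radius less than one such that
\begin{align}
\label{eq:vector}
\zeta_1\|x\|^2\le\langle\mathbf 1,v(x,y)\rangle\le\zeta_2\|x\|^2,\qquad v(x_+,y_+)\le\Psi v(x,y)
\end{align}
for all $\|x\|\le\rho$, all $y\in Y$, and all successors $(x_+,y_+)$. This is the type of certificate constructed in \cite{CK}, extended to any number of components and to dependence on the multiplier. We say that $v$ has {\em size} at most $D$ if $r\le D$ and its graph is a union of at most $D$ sets, each described by at most $D$ sign conditions on real polynomials of degree at most $D$. The passage from undecidability to the absence of size bounds is standard; see \cite{AJ}.

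\begin{corollary}[Vector Lyapunov functions]
The following statements hold for each of {\rm(E)} and {\rm(I)}.
\begin{enumerate}
\item[(a)] An instance is stable if and only if it has a vector Lyapunov function of finite size.
\item[(b)] On the stable instances in $21$ variables, the least such size is not bounded by any computable function of the encoding length.
\item[(c)] The same is true of the least $k$ such that all sequences satisfy $\|u_k\|\le\frac12\|u_0\|$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let the instance be stable with constants $\Gamma$ and $p$. Choose $q\in(p^2,1)$ and $k_1\ge1$ with $\Gamma^2p^{2k_1}\le q^{k_1}$. Define $V(u,y)$ as the supremum of $\max_{0\le k<k_1}q^{-k}\|u_k\|^2$ over all sequences starting from $(u,y)$. This function is semialgebraic by the Tarski--Seidenberg theorem \cite{BPR}. It satisfies $\|u\|^2\le V(u,y)\le\Gamma^2\|u\|^2$, and the choice of $k_1$ gives $V(u_+,y_+)\le qV(u,y)$. By \eqref{eq:onestep}, the pair $v=(V,z^2)$ satisfies \eqref{eq:vector} with $\rho=1$ and $\Psi=\big(\begin{smallmatrix}q&0\\\beta^2&0\end{smallmatrix}\big)$.

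Conversely, \eqref{eq:vector} yields $\Gamma>0$ and $p\in(0,1)$ such that $\|x_k\|\le\Gamma p^k\|x_0\|$ as long as $x_0,\dots,x_k$ lie in the ball of radius $\rho$. If $x_0$ is small enough, this estimate and \eqref{eq:onestep} show by induction that all iterates lie in that ball. Taking $z_0=0$ and scaling $u_0$ proves stability, and hence (a).

For a given instance and a given $D$, the existence of a vector Lyapunov function of size at most $D$ is a first-order sentence over the reals. Indeed, we may quantify over the coefficients of the polynomials, and a nonnegative $\Psi$ has spectral radius less than one if and only if $\Psi h<h$ for some $h>0$. Such sentences are decidable \cite{BPR}. By (a), a computable bound on the size would decide stability, contrary to Theorem~\ref{thm:undecidable}. Likewise, the property in (c) is decidable for each $k$, and by \eqref{eq:onestep} it holds for some $k$ if and only if the instance is stable.
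\end{proof}

\begin{remark}
Our results concern full steps in exact arithmetic, and they do not apply to methods with a line search or with stabilized subproblems. The instance of Proposition~\ref{prop:example} has a strictly complementary multiplier. The instances of Theorem~\ref{thm:undecidable} do not, because their linear constraints have zero multipliers. We leave open whether undecidability persists under strict complementarity, or with equality constraints alone.
\end{remark}

\section{Conclusion}
Convexity, Slater's condition, and strong second-order sufficiency do not guarantee local convergence of SQP. When the multiplier is not unique, the iteration can simulate a Turing machine arbitrarily close to the solution, and its stability is undecidable. Vector Lyapunov functions exist on all stable instances of our class, but no search over semialgebraic candidates of computably bounded size finds one in every case. A decidable stability test for full-step SQP must therefore be conservative or restrict the problems it covers, for instance by a gain condition or by uniqueness of the multiplier.

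\appendix
\section*{Appendix: Turing Machines as Piecewise Affine Maps}
The encoding below follows \cite{Moo90,BBKPT,BBKT}. A third coordinate records whether the simulation has ever stopped.

\begin{lemma}[Encoding]
\label{lem:machine}
From a Turing machine one can compute a piecewise affine map $T:[0,1]^3\to[0,1]^3$ with the following properties.
\begin{enumerate}
\item[(a)] If the machine is not mortal, then the third coordinate vanishes along some orbit of $T$.
\item[(b)] If the machine is mortal, then there exists $k_0$ such that $T^k(\xi)_3=1$ for all $\xi\in[0,1]^3$ and $k\ge k_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the machine has no transitions, take $T=\mathbf 1$. Otherwise, label both the states and the symbols by $\{0,\dots,\nu-1\}$. This may require adding states or symbols without transitions, which does not affect mortality, since a run that never halts cannot read an added symbol. The maps $\phi_s(r)=(2s+r)/(2\nu)$ send $[0,1]$ to disjoint closed subintervals of $[0,1]$. We write their compositions by juxtaposition.

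Consider a transition that reads $s$ in state $q$, writes $s'$, and enters state $q'$. For each symbol $b$, it defines a rectangle
\begin{align*}
\Pi=\big\{\big(\phi_q\phi_b(l),\ \phi_s(r)\big)\mid l,r\in[0,1]\big\}
\end{align*}
and a rational affine map $F_\Pi$, which sends the point with parameters $(l,r)$ to
\begin{align*}
\big(\phi_{q'}\phi_{s'}\phi_b(l),\ r\big)\ \text{ if the head moves right},\qquad
\big(\phi_{q'}(l),\ \phi_b\phi_{s'}(r)\big)\ \text{ if it moves left}.
\end{align*}
The rectangles are compact and pairwise disjoint; denote their union by $\Omega$. With distances in the maximum norm, define $F:[0,1]^2\to[0,1]^2$ by
\begin{align*}
F_i(\xi)=\min\Big\{1,\max\Big\{0,\max_\Pi\big[F_\Pi(\xi)_i-L\dist(\xi,\Pi)\big]\Big\}\Big\},\qquad i=1,2.
\end{align*}
Since the rectangles have positive rational distances from each other, we can compute an integer $L$ such that $F=F_\Pi$ on each $\Pi$.

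We claim that $F$ has an orbit contained in $\Omega$ if and only if the machine is not mortal. Represent a configuration by the two words $q\,s_{-1}s_{-2}\cdots$ and $s_0s_1\cdots$, where $s_0$ is the scanned symbol. Encode a word $b_0b_1\cdots$ by the number $\lim_k\phi_{b_0}\cdots\phi_{b_k}(0)$. If a configuration has a successor, its code lies in $\Omega$ and is mapped by $F$ to the code of the successor. A run that never halts thus yields an orbit in $\Omega$.

For the converse, assign a word $\omega(r)$ to every $r\in[0,1]$ recursively. Set $\omega(\phi_s(r'))=s\,\omega(r')$ for $r'\in[0,1]$, and set $\omega(r)=00\cdots$ if $r$ lies in none of the intervals $\phi_s([0,1])$. Each $\xi\in[0,1]^2$ then determines a configuration $(\omega(\xi_1),\omega(\xi_2))$. If $\xi\in\Omega$, this configuration has a successor, namely the one determined by $F(\xi)$. An orbit in $\Omega$ hence yields a run that never halts.

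Finally, let
\begin{align*}
T(\xi_1,\xi_2,\xi_3)=\Big(F(\xi_1,\xi_2),\ \min\big\{1,\ 2\xi_3+\dist\big((\xi_1,\xi_2),\Omega\big)\big\}\Big).
\end{align*}
An orbit of $F$ in $\Omega$, together with $\xi_3=0$, proves (a). If the machine is mortal, every orbit of $F$ leaves $\Omega$ at some time. The third coordinate then becomes positive and at least doubles until it reaches one. The sets $\{\xi\mid T^k(\xi)_3>\frac12\}$ are relatively open, increase with $k$, and cover $[0,1]^3$. By compactness, one of them is the whole cube, and (b) holds from the next index on.
\end{proof}

\end{document}
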